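\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\beps}{\boldsymbol{\epsilon}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\BMDL}{\mathrm{BMDL}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\pto}{\stackrel{P}{\longrightarrow}}

\title{A Short Consistency Proof for Bayesian MDL Changepoint Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li, Lund, and Hewaarachchi that the Bayesian minimum description length recovers the number of mean shifts in a seasonal autoregressive series, and their relative locations at rate $O_P(1/N)$. All conclusions are read from one inequality that holds uniformly over changepoint configurations. The inequality comes from scoring the true configuration with its competitor's autoregressive coefficients, so that no limit of a Yule-Walker estimator is needed. The noise need only have a finite variance. The growth condition on the metadata used in the original proof is shown to be unnecessary for consistency, although the rate can fail without it.
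\end{abstract}

\section{Introduction}

A changepoint is a time at which the behavior of a series suddenly alters. In temperature records, the usual example is a mean shift caused by moving a station or replacing an instrument, and station logs (metadata) list some of the times when this may have happened. \citet{LLH} built such information into a model selection criterion, the Bayesian minimum description length (BMDL). Their main theorem states that the BMDL minimizer is consistent for the number of changepoints and estimates their relative locations at rate $O_P(1/N)$.

Results of this kind are classical for least squares. \citet{Yao} and \citet{YaoAu} treat independent data, while \citet{Bai} and \citet{LM} allow dependent errors. The arguments usually proceed in stages, with separate work for consistency, for the rate, and for the number of changes; see the review by \citet{FF}. For piecewise stationary series, MDL consistency is studied by \citet{DLR} and \citet{DY}. Closest to the present setting are \citet{CLLR} and \citet{Chakar}, who obtain the $O_P(1/N)$ rate for mean shifts with autoregressive (AR) errors. They filter the data with one preliminary $\sqrt N$-consistent estimate of the AR coefficients.

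These results do not cover the BMDL, which recomputes the Yule-Walker coefficients for each candidate configuration. Under a wrong configuration these coefficients are inconsistent. Moreover, the criterion is not a sum of regime costs, since the regimes share both AR coefficients and seasonal means. Yule-Walker estimation also calls for some care: in piecewise autoregressions, using it for the variances can make an MDL inconsistent \citep{DHY}. The proof in \citet{LLH}, the only one we know, takes six lemmas and five propositions. It computes the regression projection, finds the limits of the Yule-Walker estimators under each fixed configuration, and applies a subsequence argument. Two further arguments by contradiction then move and delete estimated changepoints.

The goal here is to replace these steps with a single comparison. Yule-Walker coefficients minimize a sum of squares. Hence, an upper bound for the score of the true configuration results from filtering its residuals with the coefficients of \emph{any competitor}. The leading noise term is then the same for both configurations and cancels, whatever those coefficients are. The remainder is bounded below by the competitor's squared error in fitting the mean, up to constants.

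Several ingredients are borrowed. Applying the strong law to sums that start at a true changepoint goes back to \citet{YaoAu}. Maximal inequalities, and a lower bound on the bias in terms of the distance to a missed changepoint, are used by \citet{LM}. Absorbing a cross term into a fraction of the squared error is standard in least squares theory \citep{vdG}; \citet{SKM} is a recent changepoint example. The identity used for the roots of the Yule-Walker polynomial comes from the minimum phase argument of \citet{VTK}.

Section \ref{sec:review} recalls the criterion, Section \ref{sec:results} states the results, and Section \ref{sec:discussion} offers comments. Proofs are in the Appendix, where Sections \ref{app:ss}--\ref{app:main} contain the entire proof of the main theorem.

\section{A Brief Review of the BMDL}\label{sec:review}

\subsection{The model}

A configuration $\tau$ consists of $m$ changepoint times $\tau_1<\cdots<\tau_m$. Together with $\tau_0=1$ and $\tau_{m+1}=N+1$, these are called its boundaries. Time $t$ is in regime $r(t)=r$ if $\tau_{r-1}\le t<\tau_r$, and in the season $v(t)\in\{1,\ldots,T\}$ congruent to $t$ modulo the period $T$. The observations $\bX=(X_1,\ldots,X_N)'$ follow
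\[
X_t=s_{v(t)}+\mu_{r(t)}+\epsilon_t,\qquad
\epsilon_t=\sum_{j=1}^p\phi_j\epsilon_{t-j}+Z_t,
\]
with $\mu_1=0$. The $Z_t$ are iid with mean zero and variance $\sigma^2\in(0,\infty)$; normality is not assumed. The autoregression is causal, so that
\begin{equation}\label{eq:linear}
\epsilon_t=\sum_{j\ge0}\psi_jZ_{t-j},\qquad \psi_0=1,\qquad \sum_{j\ge0}|\psi_j|<\infty .
\end{equation}
In matrix form, $\bX=\bA\bs+\bD\bmu+\beps$. The columns of $\bA$ are the indicators of the $T$ seasons, those of $\bD$ are the indicators of regimes $2,\ldots,m+1$, and $\bmu=(\mu_2,\ldots,\mu_{m+1})'$.

\subsection{The BMDL expression}

Let $V_\tau$ be the column space of $[\bA|\bD]$, let $\cP_\tau$ be the orthogonal projection onto it, and let $e_\tau=\bX-\cP_\tau\bX$ be the residual vector. Put $\hat\gamma(j)=N^{-1}\sum_{t=j+1}^Ne_{\tau,t}e_{\tau,t-j}$. The Yule-Walker estimator $\hat\bphi$ solves
\[
\sum_{j=1}^p\hat\gamma(|i-j|)\hat\phi_j=\hat\gamma(i),\qquad i=1,\ldots,p,
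\]
and is set to zero if $e_\tau=0$. The matrices $\widehat\bX$, $\widehat\bA$, and $\widehat\bD$ are obtained by applying the filter $x_t\mapsto x_t-\sum_j\hat\phi_jx_{t-j}$, $p<t\le N$, to the columns of $\bX$, $\bA$, and $\bD$. For a fixed $\nu>0$, define
\begin{align*}
\widehat\bB&=\bI-\widehat\bD(\widehat\bD'\widehat\bD+\bI/\nu)^{-1}\widehat\bD',\\
S(\tau)=(N-p)\hat\sigma^2&=\widehat\bX'\{\widehat\bB-\widehat\bB\widehat\bA(\widehat\bA'\widehat\bB\widehat\bA)^{-1}\widehat\bA'\widehat\bB\}\widehat\bX .
\end{align*}

The metadata divide $\{p+1,\ldots,N\}$ into $N^{(1)}$ undocumented and $N^{(2)}$ documented times. Suppose that $\tau$ has $m^{(1)}$ and $m^{(2)}$ changepoints of these two types. For fixed $a,b^{(1)},b^{(2)}>0$, the criterion is
\[
\BMDL(\tau)=\frac{N-p}{2}\log(\hat\sigma^2)+\pen(\tau),
\]
where, with an empty determinant equal to one,
\begin{align*}
\pen(\tau)={}&\frac m2\log\nu+\frac12\log\left|\widehat\bD'\widehat\bD+\frac{\bI}{\nu}\right|\\
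&-\sum_{k=1}^2\log\left\{\Gamma(a+m^{(k)})\,\Gamma(b^{(k)}+N^{(k)}-m^{(k)})\right\}.
\end{align*}

\section{Asymptotic Properties of the BMDL}\label{sec:results}

The infill framework of \citet{LLH} is used. For a fixed integer $M$ and a fixed $d>0$, the candidate relative configurations are
\[
\boldsymbol\Lambda=\Big\{\blam=(\lambda_1,\ldots,\lambda_m)':\ 0\le m\le M,\ \min_{1\le r\le m+1}(\lambda_r-\lambda_{r-1})\ge d\Big\},
\]
where $\lambda_0=0$ and $\lambda_{m+1}=1$. Each $\blam\in\boldsymbol\Lambda$ gives an \emph{admissible} configuration $\tau_r=\lfloor\lambda_rN\rfloor$, $r=1,\ldots,m$. True values carry a superscript zero. The true $\blam^0\in\boldsymbol\Lambda$ has all spacings larger than $d$, and its shifts $\kappa_r=\mu^0_{r+1}-\mu^0_r$, $r=1,\ldots,m^0$, are fixed and nonzero. Let $\hat\blam_N$ be any minimizer of the BMDL over $\boldsymbol\Lambda$. It has $\hat m_N$ changepoints, at the times $\hat\tau$.

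The original proof assumes, in its Lemma 5, that $N^{(1)}$ and $N^{(2)}$ grow linearly in $N$. The following version of that assumption also allows there to be no metadata: for some $\rho>0$ and all large $N$,
\begin{equation}\label{eq:meta}
N^{(k)}=0\quad\text{or}\quad N^{(k)}\ge\rho N,\qquad k=1,2 .
\end{equation}
The next two statements are Theorems 1 and 2 of \citet{LLH}. The first is the main theorem.

\begin{theorem}[Changepoint configuration]\label{thm:main}
Under \eqref{eq:meta}, as $N\to\infty$,
\begin{equation}\label{eq:consistent}
\hat m_N\pto m^0\qquad\text{and}\qquad\hat\blam_N\pto\blam^0,
\end{equation}
and
\begin{equation}\label{eq:rate}
|\hat\lambda_r-\lambda_r^0|=O_P(1/N),\qquad r=1,\ldots,m^0 .
\end{equation}
\end{theorem}

\begin{theorem}[Parameters]\label{thm:param}
Let $(\hat\bs,\hat\bmu)$ minimize $\|\widehat\bX-\widehat\bA\bs-\widehat\bD\bmu\|^2+\|\bmu\|^2/\nu$. Under \eqref{eq:meta}, the estimators $\hat\bs$, $\hat\bmu$, $\hat\bphi$, and $\hat\sigma^2$ computed at $\hat\tau$ are consistent.
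\end{theorem}

Both rest on the following bound. If $g_\tau=E\bX-\bA\hat\bs-\bD\hat\bmu$ is the error in the mean fitted under $\tau$, then for some $c>0$, uniformly over admissible $\tau$,
\begin{equation}\label{eq:key}
\BMDL(\tau)-\BMDL(\tau^0)\ \ge\ c\|g_\tau\|^2+\frac32(m-m^0)\log N-O_P(1).
\end{equation}

The original statement of Theorem \ref{thm:main} does not repeat the assumption on the metadata. The last result, which is not needed for the other two, shows what happens when it is removed.

\begin{theorem}[Arbitrary metadata]\label{thm:sparse}
Without \eqref{eq:meta}, the following hold.
\begin{enumerate}
\item[(a)] For any metadata, \eqref{eq:consistent} is true and $|\hat\lambda_r-\lambda^0_r|=O_P(\log N/N)$.
\item[(b)] If the documented times are $\lfloor\ell N\rfloor$ for $\ell$ in a fixed finite subset of $(0,1)$, then \eqref{eq:rate} is true.
\item[(c)] If $m^0=1$ and the only documented time is $\tau_1^0+\lceil\sqrt{\log N}\,\rceil$, then \eqref{eq:rate} is false.
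\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

The proof of Theorem \ref{thm:main} uses the error model only through \eqref{eq:linear}. The theorem therefore remains true when the order $p$ is misspecified, or when the errors are a causal ARMA series. This is because the fitted filter is only required to have a bounded inverse; it need not whiten the errors.

As in the original theorem, regime lengths are proportional to $N$ and the shift sizes are fixed. Shorter regimes, shrinking shifts, and the bivariate BMDL are not considered here.

\appendix
\section{Theoretical Results and Proofs}

Two textbook results are used \citep[Chapters 4 and 6]{Durrett}. Doob's inequality gives $E\max_{n\le N}(Z_1+\cdots+Z_n)^2\le4N\sigma^2$. The ergodic theorem states that forward and backward averages of an integrable sequence $F(Z_t,Z_{t-1},\ldots)$ converge almost surely to its mean.

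Throughout, $N$ is large and all configurations are admissible, so every regime contains at least $dN/2$ times. The positive constants $c$ and $C$ may change between lines, but do not depend on $N$ or on the configuration. \emph{All $O_P$ bounds are uniform}: $O_P(1)$ denotes a term dominated by one tight sequence of random variables, the same for all the configurations, vectors, and filters in the statement.

Vectors in $\mathbb R^N$ are extended by zeros to sequences on $\mathbb Z$. The lag operator $(Lx)_t=x_{t-1}$ then preserves the Euclidean norm $\|\cdot\|$. Write $\|x\|_*^2=\sum_{t=p+1}^Nx_t^2$. Let $\cQ$ be the set of real polynomials $q(z)=\sum_{j=0}^pq_jz^j$ with $q_0=1$ and $\sum_j|q_j|\le2^p$, and abbreviate $q(L)x$ to $qx$.

\subsection{Asymptotic behavior of filtered sums of squares}\label{app:ss}

The true mean is $\theta=E\bX=\bA\bs^0+\sum_r\kappa_r\mathbf 1_{[\tau_r^0,N]}$. Given $\tau$, let $t_r$ be its boundary nearest to $\tau_r^0$ (the left one in a tie), and put
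\[
\Delta(\tau)=\max_{1\le r\le m^0}|t_r-\tau_r^0|,\qquad
u_\tau=\sum_{r=1}^{m^0}\kappa_r\left(\mathbf 1_{[\tau_r^0,N]}-\mathbf 1_{[t_r,N]}\right).
\]
Both are zero if $m^0=0$. Subtracting $u_\tau$ from $\theta$ moves each true shift to a boundary of $\tau$, so
\begin{equation}\label{eq:u}
\theta-u_\tau\in V_\tau,\qquad \|u_\tau\|_\infty\le C,\qquad \|u_\tau\|_1+\|u_\tau\|^2\le C\Delta(\tau).
\end{equation}

\begin{lemma}\label{lem:space}
For all $\tau$, all $f\in V_\tau$, and $|j|\le p$,
\begin{enumerate}
\item[(a)] $\|f\|_\infty\le C\|f\|/\sqrt N$ and $|\langle L^j\beps,f\rangle|\le O_P(1)\|f\|$;
\item[(b)] $\Delta(\tau)\le C(1+\|\theta-f\|^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Call the intersection of a season and a regime a cell. Each cell has at least $cN$ times, and $f$ is constant on it. This gives the first bound. For the second, let
\[
R=\max_{1\le v\le T}\ \max_{1\le n\le N}\Big|\sum_{i=0}^{n-1}\epsilon_{v+iT}\Big| .
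\]
Applying Doob's inequality to each term of \eqref{eq:linear} gives $ER\le2T\sigma\sqrt N\sum_i|\psi_i|$. The sum of $L^j\beps$ over a cell is a sum of consecutive errors from one season, and so is at most $2R$ in absolute value. Hence $|\langle L^j\beps,f\rangle|\le2T(M+1)R\|f\|_\infty\le O_P(1)\|f\|$.

(b) Assume that $\Delta(\tau)>0$, and let $r$ attain the maximum that defines it. Let $n$ be the largest multiple of $T$ not exceeding $d\Delta(\tau)/2$. Since $n\le\min\{\Delta(\tau),dN/2\}$, the window $[\tau_r^0-n,\tau_r^0+n)$ lies in one regime of $\tau$, while its two halves lie in the true regimes $r$ and $r+1$. Thus $g=\theta-f$ satisfies $g_{t+n}-g_t=\kappa_r$ for every $t$ in the left half. Summing $g_t^2+g_{t+n}^2\ge\kappa_r^2/2$ over these $t$ gives $\|g\|^2\ge n\kappa_r^2/2$. Finally, $n>d\Delta(\tau)/2-T$.
\end{proof}

By \eqref{eq:u}, the least squares residuals can be written as
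\[
e_\tau=\beps+\tilde g_\tau,\qquad
\tilde g_\tau=\theta-\cP_\tau\bX=(\bI-\cP_\tau)u_\tau-\cP_\tau\beps .
\]
Taking $f=\cP_\tau\beps$ and $j=0$ in Lemma \ref{lem:space}(a) gives $\|\cP_\tau\beps\|=O_P(1)$. Therefore
\begin{equation}\label{eq:ols}
\|\tilde g_\tau\|^2\le C\Delta(\tau)+O_P(1).
\end{equation}

The next lemma says that the noise is nearly orthogonal to every possible error in the mean.

\begin{lemma}\label{lem:cross}
Fix $\delta>0$. For all $\tau$, all $g\in\theta-V_\tau$, and all $q\in\cQ$,
\[
\Big|\,\|q(\beps+g)\|^2-\|q\beps\|^2-\|qg\|^2\Big|\le\delta\|g\|^2+O_P(1),
\]
where the $O_P(1)$ term depends on $\delta$. The same holds with $\|q(\beps+g)\|_*^2$ as the first term.
\end{lemma}

\begin{proof}
Write $g=u_\tau+h$ with $h\in V_\tau$. By \eqref{eq:u} and Lemma \ref{lem:space}(b), $\|h\|\le C(1+\|g\|)$. For $\eta>0$, set
\[
W_t=\sup_I\Big\{\Big|\sum_{i\in I}\epsilon_i\Big|-\eta|I|\Big\},
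\]
where $I$ ranges over the intervals $[t,t+n)$ and $[t-n,t)$, $n\ge0$. By the ergodic theorem, $W_t$ is almost surely finite, and by stationarity its law does not depend on $t$.

The vector $u_\tau$ is a sum of terms $\pm\kappa_r\mathbf 1_{I_r}$, where $I_r$ is such an interval with $t=\tau_r^0$ and length at most $\Delta(\tau)$. For $|j|\le p$, the set $(I_r-j)\cap[1,N]$ is again such an interval, with $t=\tau_r^0-j$. Hence, by Lemma \ref{lem:space} and the inequality $xy\le\eta x^2+y^2/\eta$,
\[
|\langle L^j\beps,g\rangle|
\le\sum_{r=1}^{m^0}|\kappa_r|\left\{\eta\Delta(\tau)+W_{\tau_r^0-j}\right\}+O_P(1)\|h\|
\le C\eta\|g\|^2+O_P(1),
\]
where $C$ does not depend on $\eta$. The quantity to be bounded is the absolute value of $2\sum_{i,j}q_iq_j\langle L^{i-j}\beps,g\rangle$, so a small $\eta$ proves the first claim.

The norm $\|\cdot\|_*$ omits $2p$ coordinates of $q(\beps+g)$, which involve only the first $p$ and last $p$ entries of $\beps+g$. Since $\|g\|_\infty\le C+C\|h\|/\sqrt N$, their squares sum to at most $O_P(1)+C\|g\|^2/N$. The second claim thus follows from the first, applied with $\delta/2$.
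\end{proof}

\subsection{Asymptotic behavior of the Yule-Walker filter}\label{app:yw}

Let $q_\tau(z)=1-\sum_j\hat\phi_jz^j$ be the filter fitted under $\tau$. Because $\langle L^ie_\tau,L^je_\tau\rangle=N\hat\gamma(|i-j|)$, the Yule-Walker equations say that $q_\tau e_\tau$ is orthogonal to $Le_\tau,\ldots,L^pe_\tau$. In particular,
\begin{equation}\label{eq:ywmin}
\|q_\tau e_\tau\|\le\|qe_\tau\|\qquad\text{for every }q\in\cQ .
\end{equation}
By the ergodic theorem, the sample autocovariances of $\beps$ at lags $0,\ldots,p$ converge. So $\|q\beps\|^2/N$ converges to $\mathrm{Var}(\sum_jq_j\epsilon_{t-j})$, uniformly on $\cQ$. This variance is at least $\sigma^2$, since $Z_t$ enters the sum with coefficient one. Hence, with probability tending to one,
\begin{equation}\label{eq:event}
\|\bX\|^2\le CN\qquad\text{and}\qquad\min_{q\in\cQ}\|q\beps\|^2\ge\sigma^2N/2 .
\end{equation}

\begin{lemma}\label{lem:yw}
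Every $q_\tau$ lies in $\cQ$. With probability tending to one, $\|q_\tau x\|\ge c\|x\|$ for all $\tau$ and all $x\in\mathbb R^N$.
\end{lemma}

\begin{proof}
If $e_\tau=0$, then $q_\tau=1$. Otherwise, factor $q_\tau(z)=\prod_{i=1}^p(1-w_iz)$ with $w_i\in\mathbb C$, and put $y_i=\prod_{j\ne i}(1-w_jL)e_\tau\ne0$. Then $y_i=q_\tau e_\tau+w_iLy_i$. The two summands are orthogonal, because $Ly_i$ is a linear combination of $Le_\tau,\ldots,L^pe_\tau$. Therefore
\begin{equation}\label{eq:root}
(1-|w_i|^2)\|y_i\|^2=\|q_\tau e_\tau\|^2 .
\end{equation}
It follows that all $|w_i|\le1$, whence $q_\tau\in\cQ$ and $\|y_i\|\le2^p\|\bX\|$.

Now apply Lemma \ref{lem:cross} to $g=\tilde g_\tau$, using \eqref{eq:ols}, \eqref{eq:event}, and $\Delta(\tau)\le N$. For a small $\delta$, with probability tending to one and for all $\tau$,
\[
\|q_\tau e_\tau\|^2\ge\sigma^2N/2-C\delta N-O_P(1)\ge\sigma^2N/4 .
\]
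Since $\|y_i\|^2\le CN$, \eqref{eq:root} gives $1-|w_i|\ge c$. To finish, apply $\|(1-w_iL)x\|\ge(1-|w_i|)\|x\|$ to each factor in turn.
\end{proof}

From here on, events whose probability tends to zero are discarded without comment.

\subsection{Asymptotic behavior of the BMDL}\label{app:bmdl}

Completing the square gives $y'\widehat\bB y=\min_{\bmu}\{\|y-\widehat\bD\bmu\|^2+\|\bmu\|^2/\nu\}$. Taking $y=\widehat\bX-\widehat\bA\bs$ and minimizing over $\bs$ shows that
\begin{equation}\label{eq:ridge}
S(\tau)=\min_{\bs,\bmu}\left\{\|q_\tau(\bX-\bA\bs-\bD\bmu)\|_*^2+\|\bmu\|^2/\nu\right\}.
\end{equation}
Recall that $g_\tau=\theta-\bA\hat\bs-\bD\hat\bmu$, where $(\hat\bs,\hat\bmu)$ attains this minimum.

\begin{proposition}\label{prop:bmdl}
For any metadata, uniformly in $\tau$,
\begin{gather}
\frac{N-p}{2}\log\frac{S(\tau)}{S(\tau^0)}\ge c\|g_\tau\|^2-O_P(1),\label{eq:fit}\\
\pen(\tau)=K_N+\frac m2\log N+\sum_{k=1}^2m^{(k)}\log(1+N^{(k)})+O_P(1),\label{eq:pen}
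\end{gather}
where $K_N$ does not depend on $\tau$.
\end{proposition}

\begin{proof}
Drop the term $\|\hat\bmu\|^2/\nu$ from the minimum in \eqref{eq:ridge}. For any sufficiently small $\delta>0$, Lemmas \ref{lem:cross} and \ref{lem:yw} give
\begin{align}
S(\tau)&\ge\|q_\tau\beps\|^2+\|q_\tau g_\tau\|^2-\delta\|g_\tau\|^2-O_P(1)\label{eq:lower1}\\
&\ge\|q_\tau\beps\|^2+c\|g_\tau\|^2-O_P(1).\label{eq:lower2}
\end{align}

For a second configuration $\tau'$, insert its ordinary least squares coefficients in \eqref{eq:ridge}. Each fitted regime mean is a difference of two entries of $\cP_{\tau'}\bX$, and so is bounded in absolute value by $C\|\bX\|/\sqrt N\le C$, by Lemma \ref{lem:space}(a). Next, use \eqref{eq:ywmin} to replace the filter of $\tau'$ by that of $\tau$, and apply Lemma \ref{lem:cross}:
\begin{align}
S(\tau')&\le\|q_{\tau'}e_{\tau'}\|^2+C\ \le\ \|q_\tau e_{\tau'}\|^2+C\nonumber\\
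&\le\|q_\tau\beps\|^2+\|q_\tau\tilde g_{\tau'}\|^2+\delta\|\tilde g_{\tau'}\|^2+O_P(1).\label{eq:upper}
\end{align}
When this is subtracted from \eqref{eq:lower2}, the term $\|q_\tau\beps\|^2$ cancels, and \eqref{eq:ols} gives
\begin{equation}\label{eq:compare}
S(\tau)-S(\tau')\ge c\|g_\tau\|^2-C\Delta(\tau')-O_P(1).
\end{equation}
By \eqref{eq:event}, \eqref{eq:ridge}, and \eqref{eq:lower2}, $cN\le S(\tau)\le\|q_\tau\bX\|^2\le CN$ for all $\tau$. The mean value theorem therefore gives
\begin{equation}\label{eq:mvt}
\frac{N-p}{2}\log\frac{S(\tau)}{S(\tau')}=\xi\{S(\tau)-S(\tau')\}\qquad\text{for some }\xi\in[c,C].
\end{equation}
Taking $\tau'=\tau^0$, for which $\Delta(\tau^0)=0$, proves \eqref{eq:fit}.

For the penalty, Lemma \ref{lem:yw} places $\|q_\tau\bD\bmu\|^2$ between $cN\|\bmu\|^2$ and $CN\|\bmu\|^2$. It differs from $\|\widehat\bD\bmu\|^2=\|q_\tau\bD\bmu\|_*^2$ by at most $C\|\bmu\|^2$. Thus all eigenvalues of $\widehat\bD'\widehat\bD+\bI/\nu$ lie in $[cN,CN]$, and its log determinant is $m\log N+O(1)$. Also,
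\[
\frac{\Gamma(b^{(k)}+N^{(k)})}{\Gamma(b^{(k)}+N^{(k)}-m^{(k)})}=\prod_{i=1}^{m^{(k)}}(b^{(k)}+N^{(k)}-i).
\]
Since $i\le\min(M,N^{(k)})$, each factor lies between $c(1+N^{(k)})$ and $C(1+N^{(k)})$. The other terms in $\pen(\tau)$ are bounded, so \eqref{eq:pen} holds with $K_N=-\sum_k\log\Gamma(b^{(k)}+N^{(k)})$.
\end{proof}

\subsection{A proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Under \eqref{eq:meta}, the sum in \eqref{eq:pen} is $m\log N+O(1)$, because $m^{(k)}=0$ whenever $N^{(k)}=0$. Proposition \ref{prop:bmdl} thus gives \eqref{eq:key}. Since $\BMDL(\hat\tau)\le\BMDL(\tau^0)$,
\begin{equation}\label{eq:final}
c\|g_{\hat\tau}\|^2+\frac32(\hat m_N-m^0)\log N\le O_P(1).
\end{equation}
By Lemma \ref{lem:space}(b), $\Delta(\hat\tau)=O_P(\log N)$, which is less than $dN/4$ with probability tending to one. The boundaries of $\hat\tau$ nearest to the true changepoints then satisfy $1<t_1<\cdots<t_{m^0}<N+1$, so that $\hat m_N\ge m^0$.

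Both terms on the left of \eqref{eq:final} are now nonnegative, so each is $O_P(1)$. The second gives $P(\hat m_N=m^0)\to1$, and hence $\hat\tau_r=t_r$. The first, with Lemma \ref{lem:space}(b), gives $\Delta(\hat\tau)=O_P(1)$. Therefore $|\hat\lambda_r-\lambda_r^0|\le\{\Delta(\hat\tau)+1\}/N=O_P(1/N)$.
\end{proof}

\section{Proofs of the Additional Results}

\subsection{A proof of Theorem \ref{thm:param}}

\begin{proof}
Section \ref{app:main} shows that $\|g_{\hat\tau}\|$ and $\Delta(\hat\tau)$ are $O_P(1)$. For each $v$ and $r$, at least $cN$ entries of $g_{\hat\tau}$ equal $(s_v^0+\mu_r^0)-(\hat s_v+\hat\mu_r)$, so this difference is $O_P(N^{-1/2})$. The case $r=1$ handles $\hat\bs$, and the other cases then handle $\hat\bmu$.

By \eqref{eq:ols}, $\|e_{\hat\tau}-\beps\|=O_P(1)$. Each $\hat\gamma(j)$ therefore converges to the true autocovariance. The limiting Yule-Walker equations are nonsingular, so $\hat\bphi\pto\bphi^0$. Finally, \eqref{eq:lower2} and \eqref{eq:upper} with $\tau=\tau'=\hat\tau$ give $S(\hat\tau)=\|q_{\hat\tau}\beps\|^2+O_P(1)$. The uniform convergence noted before \eqref{eq:event} now yields $\hat\sigma^2\pto\mathrm{Var}(Z_t)$.
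\end{proof}

\subsection{A proof of Theorem \ref{thm:sparse}}

\begin{proof}
(a) Write $\tau=\hat\tau$, $u=u_\tau$, and $q=q_\tau$. Penalty differences are $O_P(\log N)$ by \eqref{eq:pen}. Hence \eqref{eq:fit} and Lemma \ref{lem:space}(b) show that $\|g_\tau\|^2$ and $\Delta(\tau)$ are $O_P(\log N)$. As in Section \ref{app:main}, $t_1,\ldots,t_{m^0}$ are distinct changepoints of $\tau$. They form an admissible configuration $\tau'$ with $u_{\tau'}=u$, and it suffices to show that $P(\tau=\tau')\to1$.

For $f\in V_{\tau'}$, Lemma \ref{lem:space}(a) gives $|\langle u,f\rangle|\le\|u\|_1\|f\|_\infty\le o_P(1)\|f\|$. So $\|\cP_{\tau'}u\|=o_P(1)$, and $\|\tilde g_{\tau'}-u\|=O_P(1)$. The same lemma shows that $h=g_\tau-u\in V_\tau$ has $\|h\|_\infty=O_P(\sqrt{\log N/N})$. Consequently,
\begin{align*}
\|q\tilde g_{\tau'}\|^2&\le\|qu\|^2+O_P(\sqrt{\log N}),\\
\|qg_\tau\|^2&\ge\|qu\|^2-2\|qu\|_1\|qh\|_\infty\ge\|qu\|^2-o_P(1).
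\end{align*}
Subtracting \eqref{eq:lower1} from \eqref{eq:upper} now gives, for each small $\delta>0$,
\[
S(\tau')-S(\tau)\le\delta\left(\|g_\tau\|^2+\|\tilde g_{\tau'}\|^2\right)+O_P(\sqrt{\log N}).
\]
The term in parentheses is $O_P(\log N)$ and does not depend on $\delta$. The positive part of $S(\tau')-S(\tau)$ is therefore $o_P(\log N)$. If $\tau\ne\tau'$, then \eqref{eq:pen} gives $\pen(\tau)-\pen(\tau')\ge\frac12\log N-O_P(1)$. By \eqref{eq:mvt} and the minimality of $\tau$, this event has probability tending to zero.

(b) By (a), with probability tending to one, $\hat m_N=m^0$ and $\hat\tau_r$ can equal a documented time $\lfloor\ell N\rfloor$ only if $\ell=\lambda_r^0$. Thus $\hat\tau$ has no more documented changepoints than $\tau^0$. Since $N^{(1)}\ge N^{(2)}$, \eqref{eq:pen} gives $\pen(\hat\tau)\ge\pen(\tau^0)-O_P(1)$. Then \eqref{eq:fit} and Lemma \ref{lem:space}(b) give $\Delta(\hat\tau)=O_P(1)$.

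(c) Let $\tau'$ have the documented time as its only changepoint. It is admissible for large $N$. By \eqref{eq:pen}, \eqref{eq:compare}, and \eqref{eq:mvt}, uniformly over all other $\tau$ with one changepoint,
\[
\BMDL(\tau)-\BMDL(\tau')\ge\log N-C\sqrt{\log N}-O_P(1).
\]
Since $P(\hat m_N=1)\to1$ by (a), it follows that $P(\hat\tau=\tau')\to1$. On that event, $N|\hat\lambda_1-\lambda_1^0|\ge\sqrt{\log N}-1$, which is unbounded.
\end{proof}

\end{document}
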